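# Typical Cardinality of the Hidden Variable in Latent Class Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent class (LC) model can have the effective dimension of the complete model and still miss many distributions. It contains all of them only when its hidden variable reaches the regularity bound of Kočka & Zhang (2002). This paper asks how many hidden states a randomly generated distribution needs. We give the asymptotic answer, including its constant, for arbitrary numbers and cardinalities of observed variables and for every symmetric Dirichlet distribution. There are two regimes, separated by a sharp threshold in the largest observed cardinality. Above the threshold, a random distribution needs asymptotically as many states as the worst one. Below it, fewer states suffice, and their number depends on the Dirichlet parameter $\alpha$ through the factor $1/2+1/\alpha$.

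## 1 INTRODUCTION

Learning an LC model involves choosing the cardinality of its hidden variable. Scores with dimension correction (Geiger *et al.* 1996) charge for an additional state only as long as it raises the effective dimension.

Kočka & Zhang (2002) studied two limits on this cardinality. Suppose that there are $n$ observed variables with $N$ joint states, and that the largest variable has $q$ states. The first limit is the point where the effective dimension reaches $N-1$. The second is the regularity bound $N/q$, where the model contains every distribution. In their experiments the two limits are four and eight. In general they are much further apart. For binary variables they are $\lceil 2^n/(n+1)\rceil$ (Catalisano *et al.* 2011) and $2^{n-1}$. Effective dimension cannot distinguish the models in between.

Montúfar (2013) showed that the regularity bound is attained when all variables have the same prime power cardinality. Qi *et al.* (2016) for three variables, and Sumi *et al.* (2018) in general, showed that every cardinality between the two limits is the minimal one on some set of positive volume. These results do not say where most of the volume lies. Montúfar & Rauh (2014) computed the expected divergence of a Dirichlet distributed table from mixtures with fixed disjoint supports. Breiding *et al.* (2024) studied probabilities of real ranks, where nonnegativity plays no role.

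In this paper we determine where the volume lies. Let $R$ be the least number of hidden states that represents a table drawn from the symmetric Dirichlet distribution with parameter $\alpha$. We prove that, in probability,

$$R\sim N\cdot\min\left\{\frac1q,\ \Big(\frac12+\frac1\alpha\Big)\frac{\log_2\log_2\log_2 n}{\log_2 n\,\log_2\log_2 n}\right\}.$$

The only assumption is that $N\to\infty$. For bounded $n$ the minimum is read as $1/q$.

We first prove the lower bound for arbitrary cardinalities. We then construct exact decompositions for binary variables and combine the two results.

The closest methods come from the theory of Boolean functions. Korshunov and Kuznetsov showed that the shortest disjunctive normal form of a random function has length of order $2^n/(\log n\log\log n)$ (see Pippenger 2003). We borrow their view of a subcube as carrying information in the choice of its directions. We also use Maurey's sampling argument (Pisier 1981), packing in many small rounds (Rödl 1985), and successive approximation as in sparse regression codes (Venkataramanan *et al.* 2014). The new difficulty is that mixture components have real parameters, need not be flat, and must add up to the table exactly.

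## 2 BASIC CONCEPTS

This section fixes the terminology and the asymptotic notation.

### 2.1 LC MODELS AND RANK

Each of the observed variables $O_1,\dots,O_n$ has at least two states. Their joint states are called *cells*. A *term* is a function on the cells of the form

$$f(x)=w\prod_{i=1}^n a_i(x_i),\qquad w>0,\quad 0\le a_i\le 1,\quad a_i(c_i)=1 .$$

We call $w$ its *weight* and the cell $c$ its *centre*. The terms are exactly the positive multiples of product distributions.

The (nonnegative) *rank* $R(p)$ of a table $p$ is the least number of terms with sum $p$. A distribution belongs to the LC model with $r$ hidden states if and only if $R(p)\le r$. The model is *regular* if $r\le N/q$. Fixing all variables except the largest one splits any table into at most $N/q$ terms, so $R\le N/q$.

### 2.2 RANDOM DISTRIBUTIONS

Fix $\alpha>0$. Let $g=(g_x)$ have independent Gamma$(\alpha,1)$ entries. Then $g/\sum_x g_x$ is Dirichlet distributed and has the same rank as $g$. We use

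$$P(g_x<u)=\Theta(u^\alpha)\quad(u\le1),\qquad E\,e^{-g_x/B}=(1+1/B)^{-\alpha}\le B^\alpha .$$

For a parameter $\ell\to\infty$ we put

$$t=\log_2\ell,\qquad \lambda=\ln t,\qquad U=\frac{N\lambda}{t\ell},\qquad \kappa=\frac12+\frac1\alpha .$$

Note that $t^{O(1)}\ll e^{\lambda^{3/2}}\ll e^{\lambda^2}=\ell^{o(1)}$. Inequalities are claimed for large $\ell$. The number $\varepsilon\in(0,1/10)$ is fixed. Implicit constants may depend on $\alpha$ and $\varepsilon$, except that those in $O(\varepsilon)$ depend on $\alpha$ only.

## 3 LOWER BOUND

In this section we show that a sum of few terms has a short approximate description, which a random table does not have. We assume throughout that

$$N\to\infty,\qquad \ell\to\infty,\qquad \ln n\le\ell,\qquad q\le t\ell/(\kappa\lambda). \tag{1}$$

In particular $q\le e^t$.

### 3.1 TYPICAL TABLES

Put $m=\lfloor t/\lambda\rfloor$, $k=\lceil\lambda^2\rceil$, $y=\lceil\ell e^{-14\lambda^2}\rceil$ and $\pi=t^{-(1-\varepsilon)k}$. Define $u$ by $P(g_x<u)=\pi$, so that $u=O(\pi^{1/\alpha})$. Let $A=\{x:g_x<u\}$.

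A *pattern* at a cell $c$ consists of:

- a set $C$ of at most $2t$ variables;
- a set $Y$ of $y$ cells that agree with $c$ outside $C$;
- $m$ substitutions $x_i:=z$, with $z\ne c_i$, at distinct variables $i\notin C$.

Its *shell* is the set of $y\binom mk$ cells obtained from $Y$ by making exactly $k$ of the substitutions. The cell $c$ is *good* if every pattern at $c$ has at least a fraction $\pi/2$ of its shell in $A$. Otherwise it is *bad*.

LEMMA 3.1
*For some constant $C_0$, the following hold with probability $1-o(1)$.*

*(a) $\|g\|_1\le C_0N$, $\|g\|_2^2\le C_0N$, and the probability density at $g$ is at most $e^{C_0N}$.*

*(b) $\sum_{x\in A}g_x\le tu\pi N$.*

*(c) The sum of $g_x$ over the cells that are bad or have $g_x>t$ is at most $N\ell^{-5/4}$.*

**Proof:** Part (a) is the law of large numbers and (b) is Markov's inequality.

There are at most $(n+1)^{2t}q^{2ty}(nq)^m\le e^{3t^2\ell}$ patterns at a cell. By the Chernoff bound each fails with probability at most $\exp(-\pi y\binom mk/8)$, and $\pi y\binom mk\ge\ell\,t^{\varepsilon k-o(k)}$. So a cell is bad with probability at most $e^{-\ell}$, and Cauchy–Schwarz gives $E[g_x;\,x\text{ bad}]=O(e^{-\ell/2})$. Also $E[g_x;\,g_x>t]=O(t^\alpha e^{-t})=o(\ell^{-5/4})$. Markov's inequality gives (c). □

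We call such a table *typical*.

### 3.2 SHAPE OF THE TERMS

Let a typical $g$ be a sum of $r\le\kappa U$ terms. Then $r\le N/\ell$ and $rq\le N$. By nonnegativity, the sums of $\|f\|_1$ and of $\|f\|_2^2$ over the terms are both at most $C_0N$.

For a term $f$ put $b_i=\|a_i\|_1-1$ and $C=\{i:b_i\ge1/2\}$. Its *size* is $\prod_i(1+b_i)=\|f\|_1/w$. The term is *thin* if $\|f\|_2^2\le\ell e^{-\lambda^2}$. It is *ordinary* if it is not thin, $w\le t$ and $\|f\|_1\le\ell e^{\lambda^2}$.

LEMMA 3.2
*An ordinary term has weight at least $e^{-2\lambda^2}$ and size at most $\ell e^{3\lambda^2}$. It satisfies $\|a_i\|_2^2\ge e^{-3\lambda^2}(1+b_i)$ for all $i$, and $|C|\le t+O(\lambda^2)$. Moreover $f\ge e^{-15\lambda^2}$ on some set $Y$ of $y$ cells that agree with the centre outside $C$.*

**Proof:** The first two claims follow from $\|f\|_2^2\le w\|f\|_1$. The ratios $\|a_i\|_2^2/(1+b_i)$ are at most one, and their product is $\|f\|_2^2/(w\|f\|_1)\ge e^{-3\lambda^2}$. This gives the third claim.

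If $b_i\le1$, the ratio is at most $(1+b_i^2)/(1+b_i)\le e^{-b_i(1-b_i)/2}$. Hence

$$\sum_{i\notin C}b_i+\sum_{i\in C}(1-b_i)^+\le12\lambda^2 .$$

Since $\log_2(1+b)\ge1-(1-b)^+$, the bound on the size gives the bound on $|C|$.

The sum of $f^2$ over the cells that agree with the centre outside $C$ is at least $\|f\|_2^2/\prod_{i\notin C}(1+b_i)\ge\ell e^{-13\lambda^2}$. Cells with $f<e^{-15\lambda^2}$ contribute at most $\ell e^{-14\lambda^2}$ in total. Every other cell contributes at most $t^2$, so there are at least $y$ of them. □

The *tail* of a term consists of the variables outside $C$, except for the $m$ with the largest $b_i$. Let $L$ be the sum of $b_i$ over the tail, and put $L_0=t^{-(1-2\varepsilon)/\alpha}$. The next lemma says that the small entries of $g$ rule out heavy tails. This is where $\alpha$ enters the answer.

LEMMA 3.3
*With $O(Ne^{-\lambda^2}/\ell)$ exceptions, every term is either thin, or ordinary with $L\le L_0$.*

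**Proof:** At most $C_0Ne^{-\lambda^2}/\ell$ terms have $\|f\|_1>\ell e^{\lambda^2}$. The weights of the terms centred at $c$ add up to at most $g_c$. By Lemmas 3.1(c) and 3.2, at most $e^{2\lambda^2}N\ell^{-5/4}$ terms have $w>t$ or are ordinary with a bad centre.

Consider an ordinary term with a good centre and $L>L_0$. Deal the variables outside $C$ cyclically into $m$ groups, in decreasing order of $b_i$. In each group the $b_i$ add up to at least $L/m$. From each group independently draw one substitution $x_i:=z$, $z\neq c_i$, with probability proportional to $a_i(z)$. This probability is at most $m\,a_i(z)/L$. Together with $C$ and $Y$, the substitutions form a pattern.

A cell $x$ that arises from $x'\in Y$ by $k$ substitutions lies in the shell with probability at most $(m/L)^kf(x)/f(x')$. We sum over $x\in A$ and use that the centre is good:

$$(m/L)^k e^{15\lambda^2}\sum_{x\in A}f(x)\ \ge\ \frac\pi2\,y\,(m/k)^k .$$

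Thus $\sum_{x\in A}f(x)\ge\pi\ell L_0^k\,t^{-o(k)}$. By Lemma 3.1(b) there are at most $(N/\ell)\,t^{-\varepsilon k/\alpha+o(k)}$ such terms. □

### 3.3 COUNTING

THEOREM 1
*Assume (1). For every fixed $\kappa'<\kappa$, we have $P(R(g)\le\kappa'U)\to0$.*

**Proof:** Let a typical $g$ be a sum of $r\le\kappa'U$ terms. We replace the terms, independently, by random terms with the same expectations and short descriptions. Part I treats the ordinary terms with $L\le L_0$, part II treats the rest, and part III compares volumes. The *cost* of a piece of data is the natural logarithm of its number of possible values. The *variance* of a replacement $\hat f$ is $E\|\hat f-f\|_2^2$.

To *round* a number with step $\eta$ is to move it at random to one of the two adjacent multiples of $\eta$, preserving its mean. Suppose that the off-centre entries of each $a_i$ are rounded independently with step $\eta_i$. On average at most $b_i/\eta_i$ of them stay nonzero. The new term satisfies

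$$E\hat f=f,\qquad E\|\hat f\|_2^2\le\|f\|_2^2\exp\Big(\sum_i\eta_ib_i/\|a_i\|_2^2\Big). \tag{2}$$

We describe its factors by naming each variable that has a nonzero off-centre entry, at cost $\ell+O(1)$, and listing those entries. With the steps used below, an entry costs $O(t)$, including its state and its step.

**I.** Call a variable *long* if $b_i>\ell e^{-5\lambda^2}$. By the bound on the size, an ordinary term has at most one long variable. We leave it unchanged for now. We round the tail with step $L_0t^{\varepsilon-1}$, and the remaining variables, at most $2t$ in number, with step $e^{-4\lambda^2}$. By Lemma 3.2 the exponent in (2) is at most

$$L_0^2t^{\varepsilon-1}+2te^{-\lambda^2}=t^{-2\kappa+O(\varepsilon)} .$$

The total variance is therefore at most $Nt^{-2\kappa+O(\varepsilon)}$.

On average at most $t^{1-\varepsilon}$ tail entries and $2t\ell e^{-\lambda^2}$ other rounded entries stay nonzero. So a term costs $|C|\ell$ plus a random amount with mean $o(t\ell)$. If it has no long variable, this is at most $(1+o(1))t\ell$.

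If variable $i$ is long, the other factors of the size have product at most $e^{8\lambda^2}$. Then $|C|=O(\lambda^2)$ and the cost so far is $o(t\ell)$. Write the new term as $v(x_i)h$, where $h$ is the product of the other factors, normalized to $\|h\|_2=1$. Round $v$ with step $t^{-\kappa}$. Over all terms this adds variance at most $rq\,t^{-2\kappa}\le Nt^{-2\kappa}$.

Together the vectors $v$ have some number $s\le N$ of entries. By Cauchy–Schwarz their expected sum is $O(N)$. The number of rounded lists with such a sum is at most

$$\binom{O(Nt^\kappa)+s}{s}\le t^{\kappa s}e^{O(N)} .$$

Apart from $O(N)$ in total, each vector $v$ thus costs at most $q\kappa\lambda\le t\ell$. So these terms also cost at most $(1+o(1))t\ell$ each.

**II.** Split every term of size above $e^{3t}$ into $\lceil\|f\|_1/\ell\rceil$ equal copies. Since $1+b_i\le e^t$, we can choose a set of variables on which $\prod(1+b_i)$ lies in $[e^{2t},e^{3t}]$. In each copy, replace every other factor $a_i$ by $1+b_i$ times the indicator of a state drawn independently with probability proportional to $a_i$. This preserves the expectation and the $1$-norm. The result has squared $2$-norm at most $\ell^2e^{-2t}\le1$, so it is thin.

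We now have $O(N/\ell)$ thin terms and, by Lemma 3.3, $O(Ne^{-\lambda^2}/\ell)$ exceptional terms. All have size at most $e^{3t}$. Put $\Lambda=e^{\lambda^{3/2}}$ and round with steps $\eta_i=1/\lceil\Lambda(1+b_i)\rceil$. The exponent in (2) is at most $3t/\Lambda$. At most $5t$ variables have $b_i\ge1$, and the other $b_i$ add up to at most $5t$. The expected cost of a term is therefore $O(t\Lambda\ell+t^2q)=O(t\Lambda\ell)$.

Finally, keep each thin term only with probability $\Lambda^{-2}$, and multiply it by $\Lambda^2$ if it is kept. The expected total cost of part II is $o(N)$. Its total variance is $O(N\Lambda^2e^{-\lambda^2}+Nt/\Lambda)=o(Nt^{-2\kappa})$.

**III.** Truncate the weights not already absorbed in a vector $v$ to multiples of $\ell^{-6}$. The expected sizes are at most $e^{3t}\le\ell^5$, so this changes the table by $O(N/\ell^2)$ in expected $1$-norm. There are $O(N/\ell)$ terms, and their weights have expected sum $O(N)$. The multiset of centres and a list of weights with such a sum cost $O(N)$.

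We have bounded the means of a fixed number of nonnegative random totals. By Markov's inequality, some outcome keeps them all within a constant factor of these bounds. The leading costs $|C|\ell$ and $q\kappa\lambda$ are not random, so they are unaffected. Hence $g$ lies within $1$-norm distance $\rho=Nt^{-\kappa+O(\varepsilon)}$ of a set of tables which does not depend on $g$ and has at most $\exp((\kappa'+o(1))N\lambda)$ elements.

A $1$-norm ball of radius $\rho$ has volume $(2\rho)^N/N!\le(2e\rho/N)^N$. By the density bound in Lemma 3.1(a), the typical tables of rank at most $\kappa'U$ have probability at most

$$\exp\big((\kappa'-\kappa+O(\varepsilon)+o(1))N\lambda\big).$$

This tends to zero if $\varepsilon$ is small enough. □

## 4 UPPER BOUND FOR BINARY VARIABLES

In this section all variables are binary and $\ell=\ln n$. We subtract terms from $g$ until nothing is left. The symbols introduced in Section 3 are free for reuse.

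### 4.1 ROUNDS

Put $\nu=e^{-\sqrt\ell}$ and $n'=\lfloor n\nu^3\rfloor$, so that $\ln n'=(1-o(1))\ell$. The construction has $t^{O(1)}/\nu$ *rounds*. Each round takes at most $t^5$ blocks of $n'$ *fresh* variables, meaning variables not used before. There are enough variables for this.

The *state* $\xi_x$ of a cell records $g_x$ and everything that has been subtracted at $x$. A round acts independently on each subcube spanned by its variables, by one translation invariant random rule. By induction, all states have the same law, and different subcubes spanned by the used variables are independent. Consequently, *the states on a subcube spanned by fresh variables are independent and identically distributed*. All parameters and stopping rules below depend only on the common law, so they are not random.

Consider a round with $d+m$ blocks. A *frame* is a base cell together with one variable from each block. Its cells are obtained from the base cell by flipping any subset of these variables. The *order* of such a cell is the number of flipped variables from the last $m$ blocks. For $0<a\le1$, the function equal to $a^k$ on the cells of order $k$, and to zero outside the frame, is a term.

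LEMMA 4.1
*Let $d\ge2$, $m\ge0$, $d+m\le t^5$ and $S=2^d$. Let $\psi_0,\dots,\psi_m$ be nonnegative functions of the state with mean one, bounded by $\Psi=\ell^{O(1)}$. Put $c_k=\ln E\psi_k^2$ and assume that*

$$S\Big(\frac{c_0}d+\sum_{k=1}^m m^{k-1}c_k\Big)\le\ln n'. \tag{3}$$

*Then one round can choose disjoint frames, at most $\nu N$ on average, with the following property. Given $\xi_x$, the probability that $x$ has order $k$ in a chosen frame is between $1-1/\ell$ and $1$ times $\nu S\binom mk\psi_k(\xi_x)$.*

**Proof:** Put $s=d+m$. Give each frame $F$ an independent Poisson number of marks with mean

$$I_F=\nu\,(n')^{-s}\prod_{x\in F}\psi_{\mathrm{order}(x)}(\xi_x).$$

Choose the frames that have exactly one mark and meet no other marked frame. Given the states, $F$ is chosen with probability $I_F\exp(-\sum I_{F'})$, where $F'$ runs over the frames meeting $F$, including $F$ itself. A cell has order $k$ in $S\binom mk(n')^s$ frames. This gives the upper bound and the expected number of frames.

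For the lower bound, consider a face of dimension $j\ge1$ of a frame. It has at most $jS/d$ cells of order $0$, because $2^i/i$ is nondecreasing on the positive integers. It has at most $jSm^{k-1}$ cells of order $k\ge1$. By (3), the numbers $c_{\mathrm{order}(x)}\ge0$ add up to at most $j\ln n'$ on the face.

Two intersecting frames that share exactly $j$ variables meet in a face of dimension $j$ of each. Cauchy–Schwarz at the common cells other than $x$ gives, for $x\in F$ and any $j\ge0$,

$$E[I_FI_{F'}\mid\xi_x]\le E[I_F\mid\xi_x]\;\nu\Psi^2(n')^{j-s}.$$

For a given $F$ there are at most $4^s\binom sj(n')^{s-j}$ such frames $F'$. The relative loss is therefore at most $\nu8^s\Psi^2\le1/\ell$. □

### 4.2 PHASES

A *phase* has parameters $S,m,a,\beta$ and $T\ge1$. It consists of at most $T/(\nu Sm)$ rounds. Each round subtracts $a^k$ at the cells of order $k$ of the chosen frames. We say that these cells are *hit* at order $k$.

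To keep the table nonnegative, a cell may pay for its hits of order $k$ from an *account*, which holds $\beta2^{-k}g_x$ at the start of the phase. The cell is *$k$-solvent* while the account holds at least $a^k$. If $\psi_k$ vanishes on insolvent cells, the account is never overdrawn. Let $P_k$ be the current probability of not being $k$-solvent.

LEMMA 4.2
*Let $k\ge1$. If $\psi_k\le2$ in all earlier rounds of the phase, then*

$$P_k\le e^3(4Ta/\beta)^\alpha(2ma)^{\alpha(k-1)} .$$

**Proof:** Let $X$ count the hits of order $k$ at $x$. The conditional probability of a hit is at most $2\nu Sm^k$ in each round. These bounds add up to at most $\mu=2Tm^{k-1}\ge1$, so $E[e^{X/\mu}\mid g_x]\le\exp(\mu(e^{1/\mu}-1))\le e^2$. Insolvency means $(X+1)/\mu>g_x/B$ with $B=2^k\mu a^k/\beta$. Hence $P_k\le e^3E\,e^{-g_x/B}\le e^3B^\alpha$. □

For $k\ge2$ we always take $\psi_k=\mathbf 1[k\text{-solvent}]/(1-P_k)$. Put

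$$\omega=(Ta/\beta)^\alpha,\qquad\chi=m(2ma)^\alpha .$$

Suppose that $\omega=O(1)$ and $\chi=o(1)$. Induction over the rounds then gives $\psi_k\le2$, $c_k\le2P_k$ and

$$\sum_{k\ge2}m^{k-1}P_k=O(\omega\chi). \tag{4}$$

### 4.3 THE DECOMPOSITION

THEOREM 2
*For $n$ binary variables, $E\,R(g)\le(\kappa+o(1))U$.*

**Proof:** Let $S_0$ be the power of two in $[t\ell/(\varepsilon\lambda),\,2t\ell/(\varepsilon\lambda))$. Put $K=\lfloor\exp((1-2\varepsilon)t\ell/S_0)\rfloor$, so that $t^{\varepsilon/3}\le K\le t^\varepsilon$. Let $j$ be the least integer for which

$$D=K^{-j}\le t^{-\kappa-(1+5/\alpha)\varepsilon}.$$

Then

$$N(j+3)/S_0\le(\kappa+O(\varepsilon))U. \tag{5}$$

We think of the entries as written in base $K$. Part I clears the digits between $D$ and $D^2$ in most cells. Part II makes what lies below $D^2$ very small, and part III removes it exactly. These parts use $o(U)$ terms on average. Part IV removes the leading digits with subcubes.

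We set aside the reserve $D^2g$ and start with the residual $\rho=(1-D^2)g$.

**I.** Choose a constant $J$ with $Dt^{-J\varepsilon}\le D^2/4$. We run one phase for each $\Delta=Dt^{-i\varepsilon}$, $0\le i<J$, and maintain the following invariant. At the start of the phase there are a nonrandom number $\sigma$ and a function $\varphi$ of the state, with $|\varphi|\le\Delta$, such that

$$\rho_x\equiv\sigma+\varphi_x\pmod D\quad\text{with probability }1-o(1).$$

This is trivial for $\Delta=D$.

Let $S$ be the power of two in $[t^{1-\varepsilon}\ell,\,2t^{1-\varepsilon}\ell)$, and put

$$m=\lceil t^{1+4\varepsilon}\rceil,\quad T=t^{1+3\varepsilon},\quad h=\Delta\sqrt t,\quad a=h/T,\quad\beta=1/(8J).$$

The phase has $\lfloor T/(\nu Sm)\rfloor$ rounds, so it uses at most $N/(t\ell)$ terms on average. All orders $k\ge0$ are paid from accounts. The accounts of all $J$ phases total at most $g/4$, so $\rho\ge g/2$ throughout. With $\varphi$ frozen at the start of the phase, we take

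$$\psi_0\propto\mathbf 1[0\text{-solvent}],\qquad\psi_1\propto(h+\varphi)\,\mathbf 1[1\text{-solvent}].$$

We check (3). The choice of $D$ gives $\omega=O(1/t)$ and $\chi=O(t^{-\varepsilon})$. By induction and Lemma 4.2, $P_1=O(1/t)$, and $\psi_1=1+O(t^{-1/2})$ on solvent cells. Hence $c_1=O(1/t)$. A cell is hit at order $0$ with probability at most $T/m=o(1)$, and $\beta g_x\ge1$ has constant probability. Hence $c_0=O(1)$. With (4), the left side of (3) is $O(S/t)=o(\ell)$.

Hits of order $0$ do not change $\rho$ modulo $D$. With probability $1-o(1)$ a cell stays solvent at all orders $k\ge1$. For such a cell, add up the conditional expectations of the amounts subtracted in the successive rounds. Up to an error $O(h/\ell)$, the orders $k\ge2$ give a nonrandom amount, and order $1$ gives $\gamma(h+\varphi_x)$ with a nonrandom $\gamma=1+O(t^{-1/2})$. The total is a nonrandom number plus $\varphi_x+O(\Delta t^{-1/2})$.

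The amount actually subtracted at orders $k\ge1$ differs from the sum of its conditional expectations by a martingale. Its variance is at most

$$\sum_{k\ge1}2Tm^{k-1}a^{2k}=O(Ta^2)=O(\Delta^2t^{-3\varepsilon}).$$

Chebyshev's inequality restores the invariant with $\Delta t^{-\varepsilon}$ in place of $\Delta$.

After the last phase there is therefore a nonrandom $\sigma\in[0,D)$ such that $(\rho_x-\sigma)\bmod D<D^2$ with probability $1-o(1)$. Let $X_0=\{x:\rho_x\ge\sigma\}$, a set of density $1-o(1)$. Here *density* means the probability of containing a given cell. Write

$$\rho=\sigma\mathbf 1_{X_0}+W+V,$$

where $W_x\ge0$ is a multiple of $D^2$ and $0\le V_x<D^2$. Then

$$P(W_x\text{ is a multiple of }D\text{ and }W_x<K)=1-o(1). \tag{6}$$

Also $P(W_x\ge1)\ge P(g_x\ge4)$. Parts II and III subtract only integers from $W$, so they preserve (6).

**II.** Let $a$ run through $D^2/2,D^2/4,\dots,\delta$, where $\delta$ is the first value below $\ell^{-C_1}$ and $C_1$ is a large constant. Divide the reserve into one portion $ag$ for each $a$ and a last portion $\delta g$.

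For each $a$ we run a phase with $\beta=a$ and $m=\lceil t\ln^3(1/a)\rceil=O(t^4)$. Let $S$ be the largest power of two not exceeding $\ell/(4\ln(1/a))$. Order $0$ is paid from $W$ and order $1$ from $V$, with

$$\psi_0\propto\mathbf 1[W\ge1],\qquad\psi_1\propto\mathbf 1[V\ge a].$$

The accounts for $k\ge2$ come from the portion $ag$. The phase continues while $P(V_x\ge a)>a^2$. When it ends, the unspent part of the portion is added to $V$.

We always have $V\le D^2(1+g)$, so $EV_x^2\le1$. By Cauchy–Schwarz, a phase leaves $EV_x\le(2+\alpha)a$. Each phase thus starts with $EV_x\le(4+2\alpha)a$. A round lowers $EV_x$ by at least $a\nu Sm/2$, so we may take $T=8+4\alpha$.

We check (3). Clearly $\omega=O(1)$. Since $a\le D^2\le t^{-1-2/\alpha}$, we have $\chi=o(1)$ uniformly in $a$. The probability of a hit of order $0$ in any of these phases is at most $\sum_aT/m=o(1)$, so $c_0=O(1)$. Finally $\psi_1\le a^{-2}=\ell^{O(1)}$ and $c_1\le2\ln(1/a)$. The left side of (3) is at most $(1/2+o(1))\ell$.

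The expected number of terms is at most

$$\sum_a\frac{NT}{Sm}=O\Big(\frac N{t\ell}\sum_a\frac1{\ln^2(1/a)}\Big)=o(U).$$

After adding the last portion to $V$, we have $V\ge\delta g$ and $EV_x=O(\delta)$.

**III.** Take $m=\lceil\ell^3\rceil$ fresh variables and work within the subcubes they span. Put $\theta=\delta^{3/4}$. Call a cell *blocked* if some cell $x$ at a Hamming distance $k\ge2$ from it has $V_x<(2m\theta)^k$. For large $C_1$ this has probability at most

$$\sum_{k\ge2}m^k\,O\big(((2m\theta)^k/\delta)^\alpha\big)=O(m^{2+2\alpha}\delta^{\alpha/2})\le\ell^{-6}.$$

Mark each cell with $W\ge1$ independently with probability $\ell^{-2}$. The marked cells that are not blocked become centres. Assign each cell with $V_x\le\theta$ to an adjacent centre, if it has one. A cell stays unassigned with probability at most $e^{-\Omega(\ell)}+m\ell^{-6}+O(\delta^{1/4})=O(\ell^{-2})$.

Each centre gets one term of weight $1$, and its value at the centre is paid from $W$. The off-centre entry in the direction of a cell $x$ assigned to it is an unknown $z_x\in[0,\theta]$. All its other off-centre entries are zero.

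Let $\tau_x(z)$ be the total contribution at $x$ from centres at distance at least two. Centres at distance $k\ge2$ contribute at most $(m\theta)^k$, and they exist only if $V_x\ge(2m\theta)^k$. Hence $\tau_x(z)\le V_x/2$ for every cell $x$.

The continuous map $z\mapsto(V_x-\tau_x(z))_{x\text{ assigned}}$ therefore sends the box of unknowns into itself. It has a fixed point by Brouwer's theorem. There the terms remove $V$ exactly at the assigned cells and leave a nonnegative amount at the others. We remove that amount with point masses. Part III uses $O(N/\ell^2)$ terms on average.

From now on we drop $V$ from the state. The change in $W$ does not depend on the fixed point, so the independence property of Section 4.1 still holds.

**IV.** It remains to decompose $\sigma\mathbf 1_{X_0}+W$. The cells with $W\ge2t$ have density at most $\ell^{-2}$, and we remove $W$ there with point masses. Elsewhere $W$ has $O(1)$ digits in base $K$. What remains is thus a nonnegative combination of the indicators of $O(K)$ sets: the set $X_0$, and one set for each digit position and nonzero digit value. By (6), their densities add up to at most $j+2+o(1)$.

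We partition each of these sets into subcubes. Put $u=\exp(-(1-\varepsilon)t\ell/S_0)$, so that $Ku=o(1)$. For $i=0,1,\dots$ we run rounds with $m=0$ and $S=S_0/2^i$, taking $\psi_0$ proportional to the indicator of the uncovered part of the set. We pass to the next $i$ when that part has density at most $u^{2^i}$. Once its density is at most $\ell^{-2}$, we cover it by single cells.

Only $i=O(\lambda)$ occurs, so $d\ge t-O(\lambda)$. Since $c_0\le2^i\ln(1/u)$, the left side of (3) is at most $(1-\varepsilon+o(1))\ell$. Each round covers density at least $\nu$, so a set takes at most $1/\nu$ rounds. For a set of density $p$, the expected number of subcubes is at most

$$\frac N{S_0}\Big(p+\sum_{i\ge1}2^iu^{2^{i-1}}\Big)+\frac N{\ell^2}\le\frac{N(p+3u)}{S_0}+\frac N{\ell^2}.$$

The sum over all sets is at most $N(j+3)/S_0$. By (5), $E\,R(g)\le(\kappa+O(\varepsilon)+o(1))U$. Since $\varepsilon$ is arbitrary, the theorem follows. □

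## 5 CARDINALITY OF GENERAL LC MODELS

In this section we combine the two bounds and relate them to model selection. For $n\ge16$ put

$$\Phi(n)=\frac{\log_2n\,\log_2\log_2n}{\log_2\log_2\log_2n},$$

and put $\Phi(n)=\Phi(16)$ for smaller $n$.

THEOREM 3
*Fix $\alpha>0$ and let $\kappa=1/2+1/\alpha$. Consider any sequence of sets of observed variables with $N\to\infty$, and let $p$ be drawn from the symmetric Dirichlet distribution with parameter $\alpha$. Then, in probability,*

$$\frac{R(p)}N\,\max\Big\{q,\ \frac{\Phi(n)}\kappa\Big\}\longrightarrow1 .$$

**Proof:** By passing to subsequences, we may assume that $n$ is bounded or tends to infinity. Let $\ell$ be the least number with $\ell\ge\max(\ln n,100)$ and $t\ell/(\kappa\lambda)\ge q$. Then (1) holds, and $t\ell/(\kappa\lambda)\sim\max\{q,\Phi(n)/\kappa\}$. By Theorem 1, the displayed quantity is at least $1-o(1)$ in probability. It therefore suffices to show that its mean is at most $1+o(1)$.

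We always have $R\le N/q$, which settles the case of bounded $n$. Let $n\to\infty$. Split the states of each variable into pairs and at most one singleton. This partitions the cells into binary cubes. At least two thirds of the states of each variable are paired. By Hoeffding's inequality, all but $Ne^{-n/18}$ cells lie in cubes of dimension at least $n/2$. Apply Theorem 2 to these cubes and use point masses elsewhere. This gives $E\,R\le(1+o(1))\kappa N/\Phi(n)$. □

COROLLARY 5.1
*The ratio of $R(p)$ to the regularity bound $N/q$ tends to one in probability if and only if $\liminf\kappa q/\Phi(n)\ge1$.*

Consider three variables with $q$ states each. The effective dimension is complete from about $q^2/3$ hidden states on (Lickteig 1985), yet a random distribution needs $(1-o(1))q^2$. For $n$ binary variables it is complete from about $2^n/n$ states on. A random distribution needs about $\frac32\,2^n/\Phi(n)$ states under the uniform prior, and about $\frac52\,2^n/\Phi(n)$ under the Jeffreys prior.

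The rank also determines what the scores select. Fix the observed variables. The LC models are nested compact semialgebraic sets, so almost every $p$ is interior to the model with $R(p)$ states and at positive distance from all smaller models. In a growing sample from $p$, the smaller models lose a linear amount of log likelihood. All other models eventually fit the empirical distribution exactly, and all of them have effective dimension $N-1$. So the standard BIC eventually selects $R(p)$ states, and the corrected BIC is tied on exactly the regular models with at least $R(p)$ states.

## 6 CONCLUSIONS

Effective dimension tells us when an LC model first covers a set of positive volume. The regularity bound tells us when it covers everything. We have located the point in between where the covered share of the simplex passes from almost nothing to almost all.

If the largest observed variable has at least $\Phi(n)/\kappa$ states, this point is asymptotically the regularity bound. Otherwise it is asymptotically $\kappa N/\Phi(n)$, whatever the individual cardinalities are.

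The results are asymptotic and involve iterated logarithms, so they are not numerical estimates for small models. We have not treated hierarchical LC models, or Dirichlet parameters that vary with $N$.
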